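# The Bandwidth Price of Per-Round Optimal Client Sampling in Multi-Model Federated Learning with Stale Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), the server can substitute rescaled stale updates for the ones it does not receive. MMFL-StaleVR (Zhang et al., 2025) chooses the weights and sampling probabilities that minimize the variance of the current round. However, each upload also becomes the stale update of later rounds, so this choice need not minimize the variance accumulated over training. We determine how far it can be improved. Let $R$ be the number of client–model pairs per unit of upload budget, and let $L=\ln R/\ln\ln R$. When update norms grow by at most a constant factor, MMFL-StaleVR needs $\Theta(L^2)$ times the bandwidth, in the worst case, to match the best schedule that knows all future updates. Every online unbiased sampler that combines uploads linearly needs $\Omega(L)$ times the bandwidth, even with unlimited memory and correlated sampling. We attain this limit by delaying the eviction of stale updates.

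## 1 Introduction

A federated learning (FL) server usually hears from few of its clients in each round. The shortage is more severe in MMFL, where several models compete for the same uplinks. Two standard remedies are to favor clients with large updates [2] and to reuse the last update received from each client [3, 4].

Zhang et al. [1] combine the two. They find the staleness weights and sampling probabilities that jointly minimize the variance of one round, under budgets at both the server and the clients. Convergence bounds, however, depend on variance summed over rounds [1, 5]. Our goal is to determine **how much can be gained by optimizing the whole training run instead of each round**.

### 1.1 Research Challenges in Sampling with Stale Updates

**Sampling changes the cache.** Two samplers that see the same updates soon hold different stale vectors. Optimality in each round then gives no comparison between them.

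**Uploads can be harmful.** An unbiased sampler must sometimes upload an atypical update, which then overwrites a useful one.

**Budgets couple clients and models.** The effective price of an upload depends on all clients, differs between clients, and can change arbitrarily between rounds.

### 1.2 Our Contributions

We review earlier work in Section 2 and define the benchmark in Section 3. Our results are as follows.

1. We prove that **every online sampler needs $\Omega(L)$ times the bandwidth** to match the benchmark. At equal bandwidth, its variance ratio is unbounded (Section 4.1).
2. We prove that **MMFL-StaleVR needs $\Omega(L^2)$ times the bandwidth** (Section 4.2).
3. We show that **both bounds are tight**, for any number of models, heterogeneous budgets and any horizon. The first is attained by a variant with delayed eviction (Section 5).

Section 6 concludes, and the Supplementary Material (Section 7) contains the proofs.

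## 2 Related Work

**Client Sampling and Stale Updates.** Chen et al. [2] derive per-round optimal probabilities without a cache. FedVARP [3] and FedStale [4] reuse stale updates under given probabilities, and FedSteer [5] projects updates onto a subspace of cached gradients. Online variance reduction [6, 7] learns probabilities when the current norms are hidden. Its comparator is charged on the same norms as the learner, so it cannot gain from a better cache. To our knowledge, no earlier work bounds cumulative variance against an optimal schedule that maintains its own cache.

**Online Facility Location and Tracking.** Uploading with probability proportional to distance from the cache resembles Meyerson's facility location rule [8]. Fotakis [9] showed that its competitive ratio on $n$ points is $\Theta(\log n/\log\log n)$, which is optimal. We borrow the geometric distance scales of these papers and the converging sequences of [9]. Cohen et al. [10] use such sequences to approach a point that only one of two runs has stored, as our lower bounds do. These bounds concern a fixed price and permanent facilities. Here prices fluctuate and uploads overwrite the cache, and overwriting produces the new order $L^2$.

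Online tracking [11] and cache synchronization [12] also ration communication, but do not require unbiased estimates. We use resource augmentation in the sense of [13], and handle fluctuating prices with a level-set argument modeled on good-$\lambda$ inequalities [14].

## 3 System Model

### 3.1 Problem Formulation

A *stream* $j=(i,s)$ consists of a client $i$ and a model $s$ that it can train. There are $n$ streams. In round $\tau=0,\dots,T$, stream $j$ has a nonzero update $x_j^\tau$, which includes its data weight and is normalized by the learning rate. Every stream uploads in round 0.

We index budgets by $c$. The server budget $b_0=m$ applies to the set $J_0$ of all streams. The budget $b_i=B_i$ applies to the set $J_i$ of streams of client $i$. Budgets are positive integers. For an integer $R$, the system has **load at most $R$** if $|J_c|\le Rb_c$ for all $c$. A sampler with **bandwidth factor** $\alpha\ge1$ has budgets $M_c=\alpha b_c$.

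**Assumption 1 (Bounded growth).** For some $\rho\ge1$, we have $\|x_j^{\tau'}\|\le\rho\|x_j^\tau\|$ for all $j$ and all $\tau\le\tau'$.

Norms may decay, and may differ between streams, without restriction.

### 3.2 Sampling Procedure

Each round $\tau\ge1$ has four steps. We omit $\tau$ when it is clear.

**Prediction:** Let $\hat x_j$ be the projection of $x_j$ onto the span of its cache, and let $e_j=\|x_j-\hat x_j\|$ be the *residual*. For one cached vector $h_j$, this is $\hat x_j=\beta_jh_j$ with the optimal weight of [1]. Clients report residuals and projection coefficients, and budgets count only vector uploads.

**Sampling:** Stream $j$ uploads with probability $p_j$. The indicators $I_j$ are independent across clients.

**Aggregation:** Model $s$ receives the unbiased estimate $\Delta_s=\sum_{j}[\hat x_j+I_j(x_j-\hat x_j)/p_j]$, summed over its streams.

**Caching:** Each upload replaces the cache of its stream.

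Our objective is the **cumulative variance**
$$
V=\mathbb E\sum_{\tau=1}^T\sum_s\Big\|\Delta_s^\tau-\sum_{i}x^\tau_{(i,s)}\Big\|^2
=\mathbb E\sum_{\tau=1}^T\sum_j\Big(\frac1{p_j^\tau}-1\Big)(e_j^\tau)^2, \tag{1}
$$
where terms with $e_j=0$ vanish.

**MMFL-StaleVR** minimizes the current round's term in (1) subject to $\sum_{j\in J_c}p_j\le M_c$ for all $c$, taking $p_j=0$ when $e_j=0$.

**Remark 1 (Relation to [1]).** This is the joint optimum over weights and probabilities derived in the last proof of the supplement of [1]. The main text of [1] pairs the same weights with loss-based probabilities. We pool a client's $B_i$ processors into one budget, whereas [1] samples them separately. With one model and $B_i=1$, as in Theorems 3 and 4, our rule is exactly their joint optimum with server budget $\alpha m$.

### 3.3 Competitive Analysis

Fix an update sequence. A **schedule** follows Section 3.2, but chooses its probabilities knowing the whole sequence and its own past uploads. In each round, its expected number of uploads from $J_c$ is at most $b_c$. Let $\mathrm{OPT}$ be the infimum of $V$ over schedules.

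An **online sampler** sees all present and past updates in full. It selects uploads by any randomized, possibly correlated rule, with at most $M_c$ expected uploads from $J_c$ per round. It may output any estimates that lie in the span of all uploads so far and are unbiased given the past. Its variance is the first expression in (1).

A sampler **matches** $\mathrm{OPT}$ if $V\le\mathrm{OPT}$ for every system of load at most $R$ and every sequence satisfying Assumption 1. Section 5 defines the variant MMFL-StaleVR-D.

**Theorem 1 (Bandwidth thresholds).** *There is $c_0>0$, and for each $\rho\ge1$ a constant $C_\rho$, such that the following hold for all large $R$, with $L=\ln R/\ln\ln R$.*

*(a) No online sampler with $\alpha\le c_0L$ matches $\mathrm{OPT}$. MMFL-StaleVR-D matches it whenever $\alpha\ge C_\rho L$.*

*(b) MMFL-StaleVR does not match $\mathrm{OPT}$ for any $\alpha\le c_0L^2$. It matches it whenever $\alpha\ge C_\rho L^2$.*

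*(c) For $C_\rho\le\alpha\le c_0L$, the best worst-case ratio $V/\mathrm{OPT}$ of an online sampler is $R^{\Theta(1/\alpha)}$, with constants depending only on $\rho$.*

**Interpretation:** No choice of probabilities, even with knowledge of the future, gains more over MMFL-StaleVR than an $O(L^2)$ increase in bandwidth would. An online method can reduce this factor to order $L$, and no further.

**Remark 2 (Training error).** Suppose that stream $j$ has the linear loss $\langle x_j^\tau,w\rangle$ on its $\tau$-th batch, and the server adds $\frac\mu2\|w\|^2$. Steps of size $1/(\mu\tau)$ give $w^T=-\sum_\tau\Delta^\tau/(\mu T)$. The minimizer of the average loss is $w^*=-\sum_{\tau,j}x_j^\tau/(\mu T)$. Hence $\mathbb E\|w^T-w^*\|^2=V/(\mu T)^2$, and our variance ratios are exact ratios of final errors on this strongly convex task.

## 4 Limits of Online Client Sampling

All examples in this section satisfy Assumption 1 with $\rho=1$.

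### 4.1 Arbitrary Online Samplers

We first show why extra bandwidth is necessary.

**Proposition 2 (Equal bandwidth).** *For $\alpha=1$, every online sampler has unbounded $V/\mathrm{OPT}$ with three streams and $T=2$. This holds for three clients with $m=1$. It also holds for one client with three models and $B_1=1$, however large $m$ is.*

Thus, in MMFL, enlarging only the server budget is not enough.

**Theorem 3 (Online lower bound).** *Let $m\ge2$ and $\ell=\lceil30\alpha\rceil$. Let $K\ge2$ be an integer with $\ell K^\ell\le R$. There is a single-model system of load at most $R$ in which every online sampler has, on some sequence of unit vectors, $V>0$ and*
$$V\ge\frac{K^2}{48\ell^3}\,\mathrm{OPT}.$$

A useful update first appears among many decoys, so the sampler probably misses it. Later updates approach it through $\ell$ distance scales, and the sampler cannot afford an upload at every scale.

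### 4.2 The Additional Cost of Overwriting

**Theorem 4 (MMFL-StaleVR lower bound).** *Let $\ell\ge5$ be an integer with $\ell^{3\ell}\le R$, and let $\ell\le\alpha\le\ell^2$. For every $m\ge1$, there are a single-model system of load at most $R$ and a sequence of unit vectors on which MMFL-StaleVR has $V>0$ and*
$$V\ge2^{-24}\,\frac{\ell^2}{\alpha}\,\mathrm{OPT}.$$

Here a burst of outliers makes the rule overwrite a useful update, and the repair takes $\ell$ uploads. This inflates the total residual by a factor of order $\ell$, and variance is quadratic in the total residual.

## 5 Optimally Retaining Stale Information

We define **MMFL-StaleVR-D** (delayed eviction) by changing only the caching step. Number the streams consecutively, client by client.

- Each upload is added to the cache of its stream.
- At the start of each round $\tau\equiv j\pmod R$, stream $j$ discards all cached vectors except the newest.

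The probabilities still minimize the current round's variance. The server stores at most $n+\alpha mR$ vectors in expectation, which is $1+\alpha$ per stream when $R=n/m$.

**Theorem 5 (Upper bounds).** *Suppose that the load is at most $R$ and Assumption 1 holds. For every integer $\ell\ge1$ with $\alpha\ge4\cdot10^4\rho^2\ell$,*
$$
V\le\frac{512\rho^2}{\alpha}\big(R^{1/\ell}+1728\,\sigma\rho\,\ell\big)^2\,\mathrm{OPT},
$$
*where $\sigma=1$ for MMFL-StaleVR and $\sigma=0$ for MMFL-StaleVR-D.*

Take $\alpha$ to be a large constant times $\ln R$. Theorems 4 and 5 then give sequences on which delayed eviction reduces the variance of MMFL-StaleVR by a factor $\Omega(L^2)$ **at the same bandwidth**.

Finally, Assumption 1 cannot be dropped.

**Proposition 6 (Unbounded growth).** *Consider one model with $m\ge2$, with $n$ a multiple of $\lfloor m/2\rfloor$, and with $\alpha m<n/2$. Every online sampler has worst-case ratio $V/\mathrm{OPT}=\Omega(\rho)$ as $\rho\to\infty$.*

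## 6 Conclusion

Per-round optimal sampling with stale updates loses a bandwidth factor of order $L^2$. A factor of order $L$ is unavoidable online, and delayed eviction removes the rest. These are worst-case, asymptotic results: the constants are large and the hard sequences are high-dimensional. We leave open whether an online rule with one cached vector per stream can attain order $L$.

## 7 Supplementary Material

### 7.1 Preliminary Lemmas

Our examples use an orthonormal family, fixed in advance, with one *fresh vector* for each stream and round. Round-0 updates are fresh vectors unless stated otherwise. Different streams always lie in orthogonal subspaces.

**Lemma 7.** *For an online sampler on such an input, let $e_j$ be the distance from $x_j$ to the span of the earlier uploads of stream $j$. Let $p_j$ be its upload probability given the past. Then $V$ is at least the last expression in (1).*

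*Proof.* Condition on the past, and let $\Delta$ concatenate the estimates of all models. For $e_j>0$, let $v_j$ be the unit vector along the residual. Then $\langle\Delta,v_j\rangle$ has mean $e_j$ and vanishes unless $j$ uploads. By Cauchy–Schwarz, its second moment is at least $e_j^2/p_j$. The $v_j$ are orthonormal, so we may sum these coordinate variances. ∎

We call $e_j(1-I_j)$ the *missed mass*.

**Lemma 8.** *With sums over any fixed set of stream–round pairs,*
$$\Big(\mathbb E\sum e_j(1-I_j)\Big)^2\le\Big(\mathbb E\sum p_j\Big)\Big(\mathbb E\sum(1/p_j-1)e_j^2\Big).$$

*Proof.* The missed mass has conditional mean $(1-p_j)e_j\le\sqrt{p_j}\sqrt{(1/p_j-1)e_j^2}$. Apply Cauchy–Schwarz. ∎

Fix a unit vector $u$. A vector of *radius* $r\in[0,1]$ is $\sqrt{1-r^2}\,u+rf$, where $f\perp u$ is a fresh vector used only for it.

**Lemma 9.** *(a) The distance from a vector of radius $r$ to the line through another of radius $r'$ lies between $\max(r,r')$ and $\sqrt{r^2+r'^2}$.*

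*(b) The distance from a vector of any radius to the span of $k\ge1$ others, all of radius at least $r>0$, is at least $r/\sqrt k$.*

*Proof.* In (a), the squared distance is $1-(1-r^2)(1-r'^2)$.

In (b), let the others have radii $r_a$ and fresh parts $f_a$. The vector $v=u-\sum_a r_a^{-1}\sqrt{1-r_a^2}\,f_a$ is orthogonal to all of them, and $\|v\|^2\le k/r^2$. Project the given vector, of radius $r_0$, onto $v$ and onto its own fresh part. This shows that its squared distance is at least $r_0^2+(1-r_0^2)r^2/k\ge r^2/k$. ∎

A **descent to $u$** has levels $k=1,\dots,\ell$. Level $k$ lasts $K^k$ rounds, each with a new vector of radius $K^{-k}$. A closing round with update $u$ follows, after which the stream stays at $u$. The descent lasts $P=\sum_{k=0}^\ell K^k\le2K^\ell$ rounds.

**Lemma 10.** *Let $0<\eta\le1$. A schedule that initially caches $u$ can complete the descent with at most $\eta$ expected uploads and variance at most $4\ell^3/\eta$, and end with $u$ cached.*

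*Proof.* Put $\varepsilon=\eta/(2\ell^2)$. In the first round of each level and in the closing round, force an upload if the cache is not $u$. In all other rounds of level $k$, upload with probability $\varepsilon K^{-k}$.

There are at most $\varepsilon\ell$ unforced uploads in expectation. Forced uploads number at most $\ell$ and occur only after an unforced one. The expected total is thus at most $\varepsilon\ell+\varepsilon\ell^2\le\eta$.

Forced rounds have no variance. In any other round of level $k$, the cache is $u$ or comes from level $k$, so $e^2\le2K^{-2k}$ by Lemma 9(a). Each level therefore contributes at most $2/\varepsilon$. ∎

### 7.2 Proofs of the Lower Bounds

**Proof of Proposition 2.** Streams 1 and 2 have norm 1, and stream 3 has norm $H\ge1$. In round 1, streams 1 and 2 move to fresh vectors and stream 3 is unchanged. In round 2, stream 3 moves to a fresh direction. One of streams 1 and 2, chosen uniformly, stays where it is, and the other returns to its round-0 vector.

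The sampler misses the staying stream in round 1 with probability $\pi\ge1/2$. Apply Lemma 7 and Cauchy–Schwarz to this stream and stream 3 in round 2. Averaged over the two inputs,
$$V\ge(H+\pi)^2-H^2-\pi\ge H-\tfrac14.$$

Let $q=1/(2\sqrt H)$. In round 1, a schedule uploads the staying stream with probability $1-q$ and the returning stream with probability $q$. This has variance at most $1/q$. In round 2, it samples proportionally to the residuals, with variance $(\sum e_j)^2-\sum e_j^2$. This is zero with probability at least $1-2q$, and is always at most $4H+2\le6H$. Hence $\mathrm{OPT}\le8\sqrt H$ on both inputs. Let $H\to\infty$. ∎

**Proof of Theorem 3.** Let $g=\lfloor m/2\rfloor$, so that $2g\le m\le3g$. Use $P$ batches of $\ell g$ streams, and $T=2P$. Then $n\le\ell K^\ell m\le Rm$.

Streams in batch $t\in\{1,\dots,P\}$ are unchanged before round $t$. In round $t$, each shows a fresh vector $u_j$. An independent, uniformly random set of $g$ of them is *live*. From round $t+1$, each live stream descends to its $u_j$. The others return permanently to their round-0 vectors.

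*The schedule.* For a live stream, upload $u_j$ surely and apply Lemma 10 with $\eta=1/2$. For any other stream, upload in round $t$ with probability $1/(4\ell)$. If this happens, upload again in round $t+1$.

Over its lifetime, a batch uses at most $2g\le m$ expected uploads. The batches are time shifts of one another, so each round also uses at most $m$. Therefore
$$\mathrm{OPT}\le gP(8\ell^3+4\ell^2)\le12\ell^3gP.$$

*The sampler.* It makes at most $6\alpha gP$ expected uploads in total. Pick a live stream uniformly at random.

- The live set of batch $t$ is independent of the uploads in round $t$. Hence $u_j$ is uploaded in that round with probability at most $\alpha m/(\ell g)\le1/10$.
- The stream makes at most $6\alpha$ expected uploads. It therefore makes more than $\ell/2$ with probability at most $2/5$.

With probability at least $1/2$, neither event occurs. Then at least $\ell/2$ levels contain no upload. During such a level $k$, the stream has at most $\ell$ earlier uploads, including round 0, and all have radius at least $K^{1-k}$. By Lemma 9(b), the level has missed mass at least $K/\sqrt\ell$.

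The total expected missed mass is thus at least $gPK\sqrt\ell/4$. By Lemmas 7 and 8, the average of $V$ over inputs is at least
$$\frac{(gPK\sqrt\ell/4)^2}{6\alpha gP}\ge\frac{gPK^2}{4}.$$
Some input attains this value. ∎

**Proof of Theorem 4.** Set
$$M=\alpha m,\qquad K=\ell^2,\qquad g=\lceil32M/\ell\rceil\le33M/\ell,\qquad Q=K+1+P\le3K^\ell.$$
Use $2Q$ batches of $g$ streams, and $T=3Q$. Then $n/m\le198\,\ell^{2\ell+1}\le\ell^{3\ell}\le R$.

Stream $j$ of batch $t$ repeats its round-0 vector $u_j$ before round $t$. It shows fresh vectors in rounds $t,\dots,t+K-1$, which form its *burst*. It shows $u_j$ in the *recovery round* $t+K$, and then descends to $u_j$.

*The schedule.* Let $\eta=m/(2g)\le1$. Upload with probability $\eta/(2K)$ in each burst round, and upload in the recovery round if the cache is not $u_j$. This uses at most $\eta$ expected uploads and has variance at most $2K^2/\eta$. Then apply Lemma 10.

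Each batch, and hence each round, uses at most $2\eta g=m$ expected uploads. Since $4\ell^3\le K^2$,
$$\mathrm{OPT}\le2Qg\cdot\frac{3K^2}{\eta}\le13068\,QMK^2\,\frac{\alpha}{\ell^2}.$$
As $1024\cdot13068<2^{24}$, it suffices to prove $V\ge QMK^2/1024$.

*MMFL-StaleVR.* The KKT conditions give $p_j=\min(1,e_j/\lambda)$ for $e_j>0$, with $\sum p_j=M$ when $\lambda>0$. Call a round *congested* if $\lambda>K/8$. In such a round every $p_j\le1/2$, so its variance is
$$\lambda^2\sum_jp_j(1-p_j)\ge MK^2/128.$$
We are done if the expected number of congested rounds is at least $Q/8$.

Otherwise, pick a stream uniformly from the first $Q$ batches. Its descent ends by round $2Q$. We bound the probabilities of four events.

1. *More than $K/2$ of its burst rounds are congested.* Each round belongs to the bursts of at most $K$ batches. The expected number of its congested burst rounds is thus at most $K/8$, and the event has probability at most $1/4$.
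2. *At least $K/2$ of its burst rounds are uncongested, and it makes no burst upload.* Each such round has $e_j=1$ and $p_j\ge8/K$, and congestion is determined before sampling. The probability is at most $(1-8/K)^{K/2}\le e^{-4}$.
3. *It uploads in its recovery round.* In that round, $gK$ streams are in their bursts and have the largest possible residual. Hence every $p_j\le M/(gK)\le1/32$.
4. *It uploads more than $\ell/2$ times in rounds $1,\dots,2Q$.* The expected number is at most $2M/g\le\ell/16$, so the probability is at most $1/8$.

With probability at least $1/2$, none of these occurs. The stream then begins its descent with a cached vector of radius 1, and begins level $k$ with one of radius at least $K^{1-k}$. At least $\ell/2$ levels contain no upload. By Lemma 9(a), each of them has missed mass at least $K$.

The expected missed mass in rounds $1,\dots,2Q$ is therefore at least $Qg\ell K/4\ge8QMK$. Lemma 8 gives $V\ge(8QMK)^2/(2QM)=32QMK^2$. ∎

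**Remark 3 (Budgets for every history).** For $m\ge C\ln R$, with $C$ a large constant, the last two schedules can be made to satisfy $\sum_jp_j\le m$ for every history. Build the instance for budget $m'=\lfloor m/2\rfloor$ and factor $\alpha m/m'$. The schedule treats streams independently and $T\le R$. By a Chernoff bound, $\sum_jp_j$ ever exceeds $m$ with probability at most $Re^{-m/6}$. From the first such round on, use $p_j=1/R$ instead. This adds at most $R^4me^{-m/6}\le1$ to the variance, so only the constants change.

**Proof of Proposition 6.** Let $g=\lfloor m/2\rfloor$, $k=n/g$ and $\rho\ge k$. All updates in rounds $1,\dots,k$ are fresh. Assign rounds $t(j)\in\{1,\dots,k\}$ uniformly at random, with $g$ streams per round. Set $x_j^{k+1}=\rho\,x_j^{t(j)}$ and $T=k+1$.

In expectation, the sampler uploads at most $\alpha m$ of the vectors $x_j^{t(j)}$, and at most $\alpha m$ vectors in the last round. Lemmas 7 and 8, applied to that round, give $V\ge\rho^2(n-2\alpha m)^2/(\alpha m)$ on some input.

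A schedule uploads $j$ surely in round $t(j)$, with probability $1/\rho$ in the other rounds up to $k$, and with probability $m/n$ in the last round. This is feasible because $g+n/\rho\le m$. It overwrites $x_j^{t(j)}$ before the last round with probability at most $k/\rho$. Hence $\mathrm{OPT}\le nk\rho+n^2k\rho/m=O(\rho)$. ∎

### 7.3 Proof of Theorem 5

Fix a schedule with finite variance $V^*$, and run it independently of our rule. Write $\mathbb E_*$ for expectation over the schedule's coins alone. Let $K=R^{1/\ell}$.

**1. Prices.** The per-round problem is convex with linear constraints. Let $\nu_c\ge0$ be KKT multipliers for its budgets. Put $\lambda_0=\sqrt{\nu_0}$. Put $\lambda_i=\sqrt{\nu_0+\nu_i}$ if $\nu_i>0$, and $\lambda_i=0$ otherwise. For $j\in J_i$, let $\Lambda_j=\max(\lambda_0,\lambda_i)$. Then
$$p_j=\min(1,e_j/\Lambda_j)\ \text{ if }e_j>0,\qquad\sum_{j\in J_c}p_j=M_c\ \text{ if }\lambda_c>0.$$
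The variance of the round is at most $\sum_jp_j\Lambda_j^2\le\sum_cM_c\lambda_c^2$. Hence
$$V\le\Gamma:=\mathbb E\sum_{\tau,c}M_c\lambda_c^2.$$
The quantity $\Gamma$ is finite because $M_c\lambda_c\le\sum_j\|x_j\|$.

Let $a_j$ be the schedule's missed mass, and let $A_c=\mathbb E_*\sum_{j\in J_c}a_j$. Each stream belongs to two budgets, so Lemma 8 gives
$$Z:=\mathbb E\sum_{\tau,c}A_c^2/M_c\le2V^*/\alpha. \tag{2}$$

**2. Gaps between the caches.** Let $z_j$ be a unit vector along the schedule's cache after its uploads in the current round. Then $a_j=\operatorname{dist}(x_j,\operatorname{span}z_j)$. Each of the unit vectors $z_j$ and $x_j/\|x_j\|$ is within $a_j/\|x_j\|$ of a multiple of the other, with coefficient in $[-1,1]$. Hence, for every subspace $U$,
$$\big|\operatorname{dist}(x_j,U)-\|x_j\|\operatorname{dist}(z_j,U)\big|\le a_j. \tag{3}$$

Let $W_j=\rho\min_{\tau'\le\tau}\|x_j^{\tau'}\|$. It is non-increasing in $\tau$, and $\|x_j\|\le W_j\le\rho\|x_j\|$. Let $U_j$ and $U_j^+$ be the spans of our cache just before and just after our uploads. Define the *gaps*
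$$D_j=W_j\operatorname{dist}(z_j,U_j),\qquad D_j^+=W_j\operatorname{dist}(z_j,U_j^+).$$
If $j$ does not upload, then $p_j<1$ and so $e_j=p_j\Lambda_j$. Thus (3) gives
$$e_j\le a_j+D_j,\qquad D_j^+\le\rho(a_j+p_j\Lambda_j),\qquad D_j^+\le\rho a_j\ \text{ if }j\text{ uploads}. \tag{4}$$

A gap can grow in only two ways.

- Call $j$ *disturbed* if, in this round, the schedule uploads it or our rule performs its periodic eviction. Otherwise $D_j$ is at most the previous round's $D_j^+$. Let $\delta_j=\mathbb E_*\mathbf 1[j\text{ is disturbed}]$. Each $J_c$ is an interval of at most $Rb_c$ indices, so it has at most $b_c$ evictions per round. Hence $\sum_{j\in J_c}\delta_j\le2b_c$.
- Call $j$ *spoiled* if $D_j^+>D_j$. This is impossible when $\sigma=0$. When $\sigma=1$, it requires an upload with $a_j>\|x_j\|\operatorname{dist}(z_j,U_j)$, and then $e_j\le2a_j$ by (3). Its conditional probability is therefore at most $q_j:=\sigma p_j\mathbf 1[e_j\le2a_j]$. Note that $q_j\Lambda_j\le2\sigma a_j$.

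**3. Marking at one price level.** Fix $y>0$ and put $\theta=y/(24\rho)$. Define
$$\Theta_c=\max(\lambda_c,A_c/M_c),\qquad H_j=\max(\Theta_0,\Theta_i)\quad\text{for }j\in J_i.$$
Client $i$ is *quiet* in a round if $\max(\Theta_0,\Theta_i)\le\theta$. This is determined before our uploads and does not depend on the schedule's coins. In round 0 all gaps vanish. We set $\lambda_c=A_c=p_j=0$ there, so every client is quiet.

Streams are initially unmarked. In each round, we first mark the disturbed streams. After our uploads, we mark the spoiled streams. Finally, we unmark all streams of quiet clients.

Let $X_c$ be the sum of $D_j$ over the streams in $J_c$ that are unmarked just before our uploads. We claim that
$$\mathbb E_*X_c\le6\rho M_c\theta=M_cy/4. \tag{5}$$

Let $\tau_i$ be the last earlier round in which client $i$ was quiet, and write $\pi_i=\sum_{j\in J_i}p_j$. The gap of an unmarked stream has not grown since the end of round $\tau_i$. By (4),
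$$\mathbb E_*X_i\le\rho\big(A_i^{\tau_i}+\theta\pi_i^{\tau_i}\big)\le2\rho M_i\theta. \tag{6}$$
This proves (5) for client budgets.

For the server budget, let $\tau_0$ be the last earlier round with $\Theta_0\le\theta$. Clients that were quiet in that round have $\tau_i=\tau_0$. By the first inequality in (6), they contribute at most $2\rho M_0\theta$ in total.

Every other client had $\lambda_i>0$ or $A_i>M_i\theta$ in round $\tau_0$. In either case $M_i\le\pi_i^{\tau_0}+A_i^{\tau_0}/\theta$. These budgets $M_i$ therefore sum to at most $2M_0$, and by (6) these clients contribute at most $4\rho M_0\theta$. This proves (5).

**4. Uploads at high prices make progress.** Define
$$\psi(D)=\#\{k\in\{0,\dots,\ell\}:D>yK^{-k}\}.$$
Call $j$ *productive* if it is marked just before our uploads and $\psi(\rho a_j)<\psi(D_j)$. By (4), uploading a productive stream lowers $\psi$ of its gap by at least 1.

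A marked stream that is not productive satisfies
$$\min(D_j,y)\le y/R+K\rho a_j. \tag{7}$$
Indeed, if $\psi(D_j)=0$, then $D_j\le y/R$. Otherwise, take the least $k$ with $D_j>yK^{-k}$. Then $\rho a_j>yK^{-k}$ and $\min(D_j,y)\le yK^{1-k}$.

Suppose that $\lambda_c>y$. Every $j\in J_c$ then has $p_j\le(a_j+\min(D_j,y))/y$. Let $\Pi_c$ be the sum of $p_j$ over productive $j\in J_c$. Budget $c$ is tight, so (7) gives
$$M_c\le\Pi_c+\frac{X_c}{y}+\frac{|J_c|}{R}+\frac{2K\rho}{y}\sum_{j\in J_c}a_j.$$
Using (5) and $|J_c|/R\le M_c/4$, we obtain
$$\mathbb E_*\Pi_c\ge\frac{M_c}2-\frac{2K\rho A_c}{y}\qquad\text{whenever }\lambda_c>y. \tag{8}$$

**5. A potential for each level.** Consider the sum of $\psi(D_j^+)$ over the streams marked at the end of a round. It starts at zero and is never negative.

Streams of quiet clients cannot increase it. For any other stream, each disturbance or spoiling adds at most $\ell+1$, and a productive upload subtracts at least 1. Summing over rounds gives
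$$\mathbb E\sum_{\tau,j}\mathbf 1[H_j>\theta,\ j\text{ productive}]\,p_j\le(\ell+1)\,\mathbb E\sum_{\tau,j}\mathbf 1[H_j>\theta](\delta_j+q_j).$$
If $\lambda_c>y$, then $H_j>\theta$ for all $j\in J_c$. Each stream belongs to two budgets, so (8) yields
$$\mathbb E\sum_{\tau,c}\mathbf 1[\lambda_c>y]\Big(\frac{M_c}2-\frac{2K\rho A_c}y\Big)\le2(\ell+1)\,\mathbb E\sum_{\tau,j}\mathbf 1[24\rho H_j>y](\delta_j+q_j).$$

**6. Integrating over levels.** Multiply by $2y$ and integrate over $y>0$. With $C_1=1152\rho^2(\ell+1)$, this gives
$$\frac\Gamma2\le4K\rho\,\mathbb E\sum_{\tau,c}\lambda_cA_c+C_1\,\mathbb E\sum_{\tau,j}H_j^2(\delta_j+q_j). \tag{9}$$
By Cauchy–Schwarz, $\mathbb E\sum_{\tau,c}\lambda_cA_c\le\sqrt{\Gamma Z}$. For $j\in J_i$, we have
$$H_j^2\le\Lambda_j^2+A_0^2/M_0^2+A_i^2/M_i^2.$$
The bounds on $\delta_j$ and $q_j$ from Step 2, together with $\sum_{j\in J_c}q_j\le\sigma M_c$, now give
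$$\mathbb E\sum_{\tau,j}H_j^2\delta_j\le\frac2\alpha(\Gamma+Z),\qquad\mathbb E\sum_{\tau,j}H_j^2q_j\le\sigma\big(2\sqrt{\Gamma Z}+Z\big).$$

If $\Gamma\le Z$, then (2) already gives the claimed bound. Otherwise $Z\le\sqrt{\Gamma Z}\le\Gamma$. Since $\alpha\ge16C_1$, inequality (9) becomes
$$\Gamma/4\le(4K\rho+3\sigma C_1)\sqrt{\Gamma Z}.$$
By (2) and $C_1\le2304\rho^2\ell$,
$$V\le\Gamma\le16(4K\rho+3\sigma C_1)^2Z\le\frac{512\rho^2}{\alpha}(K+1728\,\sigma\rho\,\ell)^2\,V^*.$$
Taking the infimum over schedules completes the proof. ∎

**Remark 4 (Training trajectories).** The same proof applies to bounded updates that depend on our rule's earlier uploads, as they do in training. The competitor is then evaluated on those same updates. It must meet its budgets under $\mathbb E_*$ and have no access to our current or future coins. We do not claim a comparison with a schedule chosen in hindsight for such a trajectory.

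### 7.4 Proof of Theorem 1

We use $R^{1/L}=\ln R$ and take $R$ large.

*Lower bounds.* For $\alpha\le L/124$, we have $\ell=\lceil30\alpha\rceil\le31\alpha\le L/4$. Hence $R^{1/\ell}\ge(\ln R)^4\ge768\ell^3$. Apply Theorem 3 with $K=\lfloor(R/\ell)^{1/\ell}\rfloor\ge R^{1/\ell}/4$. The ratio is at least
$$\frac{R^{2/\ell}}{768\ell^3}\ge R^{1/\ell}\ge R^{1/(31\alpha)}>1.$$
This proves the lower bounds in (a) and (c), and that in (b) for $\alpha\le L/124$.

For larger $\alpha$, apply Theorem 4 with $\ell=\lfloor L/124\rfloor$, which satisfies $\ell^{3\ell}\le L^L\le R$. It gives $V>\mathrm{OPT}$ whenever $\ell\le\alpha<2^{-24}\ell^2$.

*Upper bounds.* For (a) and (b), apply Theorem 5 with $\ell=\lceil3L\rceil$, so that $R^{2/\ell}\le(\ln R)^{2/3}\le L$. For (c), apply it to MMFL-StaleVR-D with $\ell=\lfloor\alpha/(4\cdot10^4\rho^2)\rfloor$. ∎
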